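\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Where Dropout Training Ends:\\ Every Neuron Dies or Becomes a Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limit of dropout training with logistic loss in two-layer ReLU networks with a fixed top layer. Take any finite set of distinct unit inputs with a bias coordinate, and any labels, width, constant learning rate, dropout rate and initialization. Almost surely, each hidden neuron either dies or converges in direction to the solution of its own hard-margin problem, which separates a subset of one class from all of the other class. As a consequence, dropout can forget data that it provably learns in the kernel regime, with or without max-norm constraints.
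\end{abstract}

\section{Introduction}\label{sec:intro}

Dropout trains a network by taking each stochastic gradient step on a random sub-network. It was proposed as a way to prevent \emph{co-adaptation}: a hidden neuron that cannot count on the presence of the others should learn something that is useful without them \citep{hinton2012,srivastava2014}. This is a claim about the weights that training selects. For stochastic gradient descent (SGD) without dropout, such claims are the subject of the theory of implicit bias, where the limiting weights are described by one margin problem shared by all neurons. We know of no counterpart for dropout in ReLU networks.

Our starting point is the work of \citet{mianjy2020}. They run dropout on the hidden layer of a two-layer ReLU network of width $m$, with logistic loss, a constant learning rate, and a max-norm constraint that is inactive in a typical run. If the data have a positive margin for the neural tangent kernel, then both the full network and the visited sub-networks have average error $\tilde O(1/T)$ over $T$ iterations. Their condition on the width grows like $\ln^2T$. For any fixed network the guarantee therefore expires, at time $e^{\Theta(\sqrt m)}$. We ask what happens afterwards. \emph{If the same network keeps training, what do its neurons and its sub-networks converge to?}

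The answer is a literal form of the absence of co-adaptation. Our contributions are the following.
\begin{enumerate}
\item We show that, without the max-norm constraint, every neuron almost surely dies or converges in direction to a support vector machine (SVM) of its own. We characterize the SVMs that can occur, up to ties. The result needs no over-parameterization, no bound on the learning rate, and no assumption on the trajectory.
\item We obtain the exact eventual error of all $2^m$ sub-networks at once. In the limit, each sub-network either classifies an example correctly or abstains on it.
\item We show that the guarantee really does expire. On a distribution with a positive kernel margin, the error eventually exceeds $1-\epsilon$ at every width and for every max-norm radius. In particular, the width in the theorem of \citet{mianjy2020} must grow at least like $(\ln T)^{2/5-o(1)}$, even for constant error.
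\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} presents the four lemmas behind them, with full proofs in the Appendix. Section~\ref{sec:examples} works out the limit on two kinds of data.

\section{Related Work}\label{sec:related}

Much of the theory of dropout concerns the objective obtained by averaging over the masks, for instance its minimizers in linear networks \citep{mianjy2018} and its tendency to condense neurons \citep{zhang2022}. The closest result of this kind is due to \citet{helmbold2015}. For logistic regression with dropout on fixed features, they show that the averaged objective has a unique minimizer exactly when no feature is ``perfect modulo ties'', that is, when no single feature is correct wherever it is nonzero. Their proof uses masks that keep one feature, and we borrow this device. In their language, we show that when the features are learned, they all \emph{become} perfect modulo ties, and we identify them.

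Among analyses of the dynamics, \citet{mianjy2020}, building on \citet{ji2020a}, and \citet{liao2022} work in the kernel regime. \citet{chizat2025} and \citet{maass2026} study limits of large networks, and \citet{shalova2024} study a limit of small steps and small noise. \citet{senen2020} prove almost sure convergence of projected dropout to limit sets of an ODE, for differentiable activations and decaying steps. Here the width, the step and the dropout rate are fixed, and only time grows.

Without dropout, logistic regression on separable data converges in direction to the hard-margin SVM \citep{soudry2018,nacson2019}. For homogeneous networks, gradient flow converges in direction to a KKT point of a joint margin problem, provided the loss is small enough at some time \citep{lyu2020,ji2020b}. \citet{schechtman2025} show that constant-step SGD approaches the critical set of the margin, on the event that the normalized margin stays bounded away from zero. Limits described neuron by neuron are known in special cases. \citet{phuong2021} obtain them for orthogonally separable data. \citet{xu2018} show that on linearly separable data a ReLU neuron can converge to a max-margin direction of a subset of one class, under conditions on the trajectory. In our setting the labels are arbitrary, the decoupling is caused by dropout, and the stabilization of the trajectory is part of the conclusion. That gradient noise can silence neurons is also known; see \citet{chen2023}.

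We use two classical techniques: the distance-decreasing argument of the relaxation method \citep{agmon1954,motzkin1954}, and the residual $w_t-u\ln t$ of \citet{soudry2018}.

\section{Preliminaries and Notation}\label{sec:prelim}

Let $\cD$ put mass $p_i>0$ on the examples $(x_i,y_i)\in\R^d\times\{\pm1\}$, $i\in[n]$, where $\|x_i\|=1$. This includes multi-pass training on a sample. We write $\cD(S)=\sum_{i\in S}p_i$. Let $\sigma$ be the ReLU and let $\ell(z)=\ln(1+e^{-z})$. The top layer $a\in\{\pm1\}^m$ is fixed, and the hidden layer $W$ has rows $w_1,\dots,w_m$. For a mask $B=\operatorname{diag}(b_1,\dots,b_m)$ with $b_r\in\{0,1\}$, the sub-network and its error are
\[
g(W;x,B)=\frac1{\sqrt m}\sum_{r=1}^m a_rb_r\,\sigma(\ip{w_r}{x}),\qquad
\cR(W;B)=\prob_{\cD}\{y\,g(W;x,B)\le0\}.
\]
The full network has error $\cR(W)=\cR(W;I)$. We count ties as errors, since otherwise the zero network would be perfect. Bounds proved through the logistic loss, such as those of \citet{mianjy2020}, cover ties as well.

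Algorithm~\ref{alg:dropout} is the algorithm of \citet{mianjy2020}, run indefinitely. As in their paper, $\sigma'(0)=1$, and $\Pi_c$ projects each row onto the ball of radius $c$. We allow $c=\infty$, which switches the projection off. They draw $W_1$ with independent standard Gaussian entries; we allow any $W_1$.

\begin{algorithm}[t]
\caption{Dropout training without a time limit}\label{alg:dropout}
\begin{algorithmic}[1]
\REQUIRE weights $W_1,a$; keep probability $q\in(0,1)$; learning rate $\eta>0$; radius $c\in(0,\infty]$
\FOR{$t=1,2,\dots$}
\STATE draw an example $i_t$ from $\cD$ and a mask $B_t$ with i.i.d.\ $\mathrm{Bern}(q)$ entries, independently
\STATE $W_{t+1}\gets\Pi_c\big(W_t-\eta\nabla\ell(y_{i_t}g(W_t;x_{i_t},B_t))\big)$
\ENDFOR
\ENSURE at any time $t$, predict with the weights $qW_t$
\end{algorithmic}
\end{algorithm}

\begin{assumption}[Geometry of the inputs]\label{ass:data}
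A) $\ip{x_i}{x_j}\ge0$ for all $i,j$. B) No input lies on the boundary of the convex cone generated by the inputs of the opposite class.
\end{assumption}

The assumption holds \emph{for every labeling} when the network has a bias coordinate, that is, when $x_i=(z_i,1)/\sqrt2$ for distinct unit vectors $z_i$. Indeed, the inner products are $(1+\ip{z_i}{z_j})/2\ge0$, and no $z_i$ is a convex combination of the others. It also holds for nonnegative inputs in general position, because a boundary point of the cone is a combination of at most $d-1$ generators.

We next define the limits. For $a\in\{\pm1\}$, let $I_a=\{i:y_i=a\}$. Call $S\subseteq I_a$ \emph{separable} if some vector $\bar u$ satisfies $\ip{\bar u}{x_i}\ge1$ on $S$ and $\ip{\bar u}{x_j}\le-1$ on $I_{-a}$. The SVM of a separable set is
\begin{equation}\label{eq:svm}
u(a,S):=\arg\min\big\{\|u\|:\ \ip{u}{x_i}\ge1\ \text{ for } i\in S,\quad \ip{u}{x_j}\le0\ \text{ for } j\in I_{-a}\big\}.
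\end{equation}
A separable set is \emph{stable} if its SVM captures no further example, meaning that $\ip{u(a,S)}{x_i}\le0$ for all $i\in I_a\setminus S$. It is \emph{strictly stable} if these inequalities are strict or if $S=\emptyset$. The empty set is separable, with $\bar u=-\sum_kx_k$, and its SVM is $0$.

\subsection{Notation}

Put $v_{r,t}=w_{r,t}/\sqrt m$, $h=\eta/m$ and $\phi(z)=-\ell'(z)=1/(1+e^z)$. The \emph{state} $V_t=(v_{1,t},\dots,v_{m,t})$ is a time-homogeneous Markov chain. For $c=\infty$ it evolves by
\begin{equation}\label{eq:update}
v_{r,t+1}=v_{r,t}+h\,\phi(z_t)\,b_{r,t}\,a_ry_{i_t}\,\bI\{\ip{v_{r,t}}{x_{i_t}}\ge0\}\,x_{i_t},\qquad z_t:=y_{i_t}g(W_t;x_{i_t},B_t).
\end{equation}
Neuron $r$ \emph{fires} on example $i$ if its pre-activation $\ip{v_r}{x_i}$ is nonnegative. A neuron that fires on no example is \emph{dead}, and it stays dead. We call its update a \emph{push} if the example is in its own class $I_{a_r}$, and a \emph{kick} otherwise. Both have length at most $h$. By Assumption~\ref{ass:data}A, a push lowers no pre-activation and a kick raises none.

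The \emph{solo draw} $(i,r)$ consists of example $i$ and the mask that keeps only neuron $r$. Each solo draw has probability at least
\[
\omega:=q(1-q)^{m-1}\min_ip_i>0 .
\]
If the neuron fires on the example, a solo draw gives a push of length $h\phi(\ip{v_r}{x_i})$ or a kick of length at least $h/2$.

The \emph{violation} $\nu(V)$ is the largest value of $\sigma(\ip{v_r}{x_j})$ over $r\in[m]$ and $j\in I_{-a_r}$, or zero if there is no such pair. For each separable set we fix one vector $\bar u$ as above, and we let $H\ge1$ bound the norms of these vectors. The letter $C$ denotes constants that depend only on $\cD,m,\eta,q$ and may change from line to line.

\section{Main Results}\label{sec:results}

The first result describes the limit of every neuron.

\begin{theorem}[Implicit Bias of Dropout]\label{thm:main}
Let Assumption~\ref{ass:data} hold and let $c=\infty$. For all $m\ge1$, $\eta>0$, $q\in(0,1)$, $a$ and $W_1$, almost surely there are stable sets $S_r\subseteq I_{a_r}$, $r\in[m]$, such that for every $r$:
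\begin{enumerate}
\item $w_{r,t}/\sqrt m=u(a_r,S_r)\,\ln t+O\big(\sqrt{\ln t\,\ln\ln t}\,\big)$.
\item For all large $t$, the examples of $I_{a_r}$ on which neuron $r$ fires are exactly those of $S_r$. If $S_r=\emptyset$, the neuron is eventually dead.
\item $\sigma(\ip{w_{r,t}}{x_j})=O(t^{-1/3})$ for all $j\in I_{-a_r}$.
\end{enumerate}
The sets and the implied constants may depend on the run. Conversely, under Gaussian initialization and for any $a$, every choice of strictly stable sets $S_r\subseteq I_{a_r}$ occurs with positive probability.
\end{theorem}

No neuron is left to cancel the mistakes of another, so the error of a sub-network becomes a matter of coverage.

\begin{corollary}[All Sub-networks]\label{cor:sub}
In the setting of Theorem~\ref{thm:main}, almost surely, for all large $t$ and simultaneously for all masks $B$,
\[
\cR(W_t;B)=1-\cD\Big(\bigcup_{r:\,b_r=1}S_r\Big).
\]
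On the examples outside this union, the output of the sub-network tends to zero. In particular, $\cR(qW_t)=1-\cD(\bigcup_rS_r)$ for all large $t$, and a sub-network with at most $n$ neurons has the same error.
\end{corollary}

An example that lies in the cone of the opposite class belongs to no separable set, so it is eventually lost at every width. The next result shows that this happens on data covered by the kernel theory, and that the max-norm constraint does not help. Recall the $(q,\gamma)$-margin assumption of \citet{mianjy2020}: some map $\psi:\R^d\to\R^d$ with $\|\psi(z)\|\le1$ satisfies
\[
q\,\E_{z\sim\mathcal N(0,I)}\big[y\ip{\psi(z)}{x}\,\bI\{\ip{z}{x}\ge0\}\big]\ge\gamma\quad\text{on the support of }\cD .
\]

\begin{theorem}[Forgetting with Dropout]\label{thm:forget}
Let $x_i=(\cos\frac{i\pi}{12},\sin\frac{i\pi}{12})$ and $y_i=(-1)^{i+1}$ for $i\in[6]$, with any masses $p_i>0$. This distribution satisfies the $(q,\gamma)$-margin assumption for some $\gamma>0$. For all $m\ge1$, $\eta>0$, $q\in(0,1)$, $a$ and $W_1$, the following hold.
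\begin{enumerate}
\item If $c=\infty$, then almost surely, for all large $t$, we have $\cR(qW_t)\ge1-p_1-p_6$, and no neuron fires on $x_3$ or $x_4$.
\item If $c<\infty$, then almost surely every neuron dies. If moreover $\eta\le1\le c\le\sqrt m$, the expected time until all are dead is at most $\exp(C_0\,c\,m^{5/2}/\eta)$, where $C_0$ depends only on $q$ and $\min_ip_i$.
\end{enumerate}
\end{theorem}

We comment on the meaning and the limits of these statements.

In Theorem~\ref{thm:main}, the other neurons affect the limit of neuron $r$ only through the discrete choice of $S_r$. Problem~\eqref{eq:svm} involves neither their weights nor $m$, $\eta$, $q$ or the masses $p_i$. The number of distinct limits is thus bounded in terms of the data alone, however wide the network is. The theorem does not give the law of the sets $S_r$.

The limit is discontinuous at $q=1$, already for a single example $(x,+1)$. Suppose that all neurons have sign $+1$ and fire on $x$. Without dropout, the margin obeys $z_{t+1}=z_t+\eta\phi(z_t)$, so $z_t=\ln t+O(1)$. All neurons receive the same updates, and each contributes $\frac1m\ln t+O(1)$. At any positive dropout rate, each contributes the whole $(1+o(1))\ln t$.

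Theorem~\ref{thm:forget} does not depend on how ties are scored. With $p_3=p_4=(1-\epsilon)/2$, the hidden layer vanishes on two inputs with opposite labels, so every rule that reads the hidden layer has error at least $(1-\epsilon)/2$. \citet{mianjy2020} use a radius $c=O(\sqrt{\ln m})$ on these data. At a fixed learning rate, their network is accurate on average up to time $\exp(\Theta(\sqrt m))$, and it is dead by expected time $\exp(O(m^{5/2}\sqrt{\ln m}))$. An expected average error below $1/2$ over $T$ iterations therefore requires $m\ge(\ln T)^{2/5-o(1)}$.

These are statements about very long runs. Our proofs wait for solo draws, which are exponentially rare in $m$, and we do not claim that wide networks reach the limit in practice. The constant learning rate also matters. Dropout keeps the updates of a neuron from vanishing for as long as it fires on the wrong class, and the proofs use this noise.

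\section{Proofs}\label{sec:proofs}

Throughout this section, $c=\infty$ and Assumption~\ref{ass:data} holds. The loss need not decrease along a run, so we argue by recurrence. First, masks that expose a neuron on the wrong class shrink the weights in proportion to the violation. This keeps the violation bounded on average.

\begin{lemma}[Recurrence]\label{lem:recur}
From any initial state, $\liminf_t\nu(V_t)<\infty$ almost surely.
\end{lemma}

Call a state \emph{$M$-settled}, with sets $S_r\subseteq I_{a_r}$, if each neuron $r$ has pre-activation at least $M>0$ on $S_r$ and negative pre-activation on all other examples. Each $S_r$ is then separable. From a state of bounded violation, a bounded number of favorable draws leads to a settled state. The bound does not depend on the norm of the weights.

\begin{lemma}[Steering]\label{lem:steer}
For all $K\ge0$ and $M\ge h$ there is an integer $N(K,M)$ with the following property. Let $\nu(V)\le K$, and for each $r$ let $S_r\subseteq I_{a_r}$ be a separable set on which neuron $r$ fires. Then some sequence of at most $N(K,M)$ solo draws leads from $V$ to an $M$-settled state with sets $S_r'\supseteq S_r$.
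\end{lemma}

The main step is to follow a run that starts in a settled state. We are free to label the starting time by a large integer $t_0$. Cut time into blocks $[t_k,t_{k+1})$, where $t_{k+1}=t_k+\lceil\ln^2t_k\rceil$. Call the sequence of draws \emph{fair} if each block contains every solo draw. For large $t_0$,
\begin{equation}\label{eq:fair}
\prob\{\text{the draws are fair}\}\ge1-mn\sum_{t\ge t_0}e^{-\omega\ln^2t}\ge\frac12 .
\end{equation}
On fair sequences the analysis is deterministic. While the violation is at most $1$, the other neurons can enlarge a push by only a constant factor, and the solo draws supply pushes of full size. This decouples the neurons.

\begin{lemma}[Tracking]\label{lem:track}
The following holds for all $t_0$ above a threshold that depends only on $\cD,m,\eta,q$. Start at time $t_0$ from a $(\ln t_0)$-settled state with sets $S_r$, and put $u_r=u(a_r,S_r)$. Let $\tau\le\infty$ be the first time at which some neuron $r$ fires on an example of $I_{a_r}\setminus S_r$. If the draws are fair, then for every $r$ and every integer $t$ with $t_0\le t\le\tau$:
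\begin{enumerate}
\item[(a)] $\ip{v_{r,t}}{x_i}\ge\ln t-5H\ln\ln t\ge\frac12\ln t$ for $i\in S_r$;
\item[(b)] $\ip{v_{r,t}}{x_j}\le t^{-1/3}$ for $j\in I_{-a_r}$;
\item[(c)] $\|v_{r,t}-u_r\ln t\|\le C\big(\|v_{r,t_0}-u_r\ln t_0\|+\sqrt{\ln t\,\ln\ln t}\,\big)$, with $C$ independent of $t_0$.
\end{enumerate}
\end{lemma}

On fair draws with $\tau=\infty$, this gives the conclusion of Theorem~\ref{thm:main}. If $\tau<\infty$, a neuron has reached a new example of its class. The next lemma, which is the only use of Assumption~\ref{ass:data}B, shows that it can keep that example.

\begin{lemma}[Capture]\label{lem:capture}
There is a constant $M_0$, depending only on the data, with the following property. Let $S\subseteq I_a$ be nonempty and separable, and let $i\in I_a\setminus S$. Suppose that some vector has pre-activation at least $M_0$ on $S$, at least $0$ on $i$, and at most $1$ on $I_{-a}$. Then $S\cup\{i\}$ is separable.
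\end{lemma}

At time $\tau$ we can thus steer to a settled state with a larger value of $\sum_r|S_r|$, and this can happen at most $mn$ times. Hence the probability of convergence is bounded below on states of bounded violation. Lemma~\ref{lem:recur} and L\'evy's zero--one law then show that this probability is one.

\section{Examples}\label{sec:examples}

By Theorem~\ref{thm:main}, finding the possible limits amounts to listing the stable sets. We do so in two cases, with $c=\infty$ and under Assumption~\ref{ass:data}.

\paragraph{Well-sampled separable classes.}
Suppose that each class $I_a$ is separable. Suppose also that any two of its inputs are joined by a chain of inputs from that class, with steps shorter than the margin $1/\|u(a,I_a)\|$. Let $S\subseteq I_a$ be stable. Its SVM has norm at most $\|u(a,I_a)\|$, and its pre-activations are at least $1$ on $S$ and at most $0$ on $I_a\setminus S$. No step of a chain can cross this gap, so $S=\emptyset$ or $S=I_a$. All surviving neurons of sign $a$ therefore have the same limit, and the network collapses to width at most two. Any sub-network with one survivor of each sign eventually has zero error. This is a long-run form of the compression studied by \citet{mianjy2020}, whose sub-networks have about $qm$ neurons.

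\paragraph{Parity.}
Let $z$ be uniform on $\{\pm1\}^k$, and let $x=(z/\sqrt k,1)/\sqrt2$ and $y=\prod_lz_l$. If an affine function is positive at a vertex of the cube and negative at all its neighbors, then that vertex is its unique maximizer. So a separable set has at most one element. Each surviving neuron ends up memorizing a single example, and eventually $\cR(qW_t)\ge1-m2^{-k}$. In contrast, $k+1$ cooperating neurons can compute the parity, since it is a function of $\sum_lz_l$.

\section{Conclusion}

When it is run indefinitely without a norm constraint, dropout turns a two-layer ReLU network into a collection of separate SVMs, each responding to one class. This compresses the network when single neurons suffice for the task, and it destroys accuracy when neurons need to cooperate. It remains open to find the law of the selected sets at large width, and the true lifetime of the max-norm network, which our example places between $\exp(\Omega(\sqrt m))$ and $\exp(\tilde O(m^{5/2}))$.

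\section*{Broader Impact}
This work is theoretical. It shows that accuracy reached under dropout need not persist under continued training.

\appendix

\section{Auxiliary Theorems}

\begin{theorem}[Gordan's alternative; see \citealp{borwein2006}]\label{thm:gordan}
For $z_1,\dots,z_k\in\R^d$, exactly one of the following holds: some $u$ has $\ip{u}{z_l}>0$ for all $l$, or $\sum_l\lambda_lz_l=0$ for some nonnegative $\lambda_l$ that are not all zero.
\end{theorem}

\begin{theorem}[L\'evy's zero--one law; see \citealp{durrett2019}]\label{thm:levy}
Let $(\mathcal F_t)$ be a filtration, and let the event $E$ belong to the $\sigma$-field that it generates. Then $\prob(E\mid\mathcal F_t)\to\bI\{E\}$ almost surely.
\end{theorem}

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:recur}]
By \eqref{eq:update} and the homogeneity of the ReLU,
\[
\|V_{t+1}\|_F^2-\|V_t\|_F^2\le2h\,z_t\phi(z_t)+h^2m .
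\]
We have $z\phi(z)\le1$ for all $z$, and $z\phi(z)\le z/2$ for $z\le0$. If $\nu(V_t)>0$, the solo draw that attains the violation gives $z_t=-\nu(V_t)$. Hence
\[
\E\big[\|V_{t+1}\|_F^2-\|V_t\|_F^2\,\big|\,V_t\big]\le2h+h^2m-h\omega\,\nu(V_t).
\]
Summing over $t\le T$ gives
\[
\E\Big[\frac1T\sum_{t\le T}\nu(V_t)\Big]\le\frac{2+hm}{\omega}+\frac{\|V_1\|_F^2}{h\omega T}.
\]
By Fatou's lemma, these averages have a finite $\liminf$ almost surely. So does $\nu(V_t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
A solo draw moves only one neuron, so we treat the neurons in turn. Fix one, with weight $v$, sign $a$ and set $S$. A \emph{round} repeats the following rule. If $\ip{v}{x_i}<M$ for some $i\in S$, make a solo draw of $i$. Otherwise, if $v$ fires on some $j\in I_{-a}$, make a solo draw of $j$. Otherwise, stop.

The neuron fires on $S$ throughout the round. Indeed, pushes lower no pre-activation, and a kick, which has length at most $h$, is made only when all pre-activations on $S$ are at least $M\ge h$. Thus every draw moves $v$, by a length $\alpha\in[h\phi(M),h]$.

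Let $v^0$ be the weight at the start of the round. Let $\bar u$ be the vector fixed for $S$, and put $u^*=v^0+(K+M+h)\bar u$. Then $\ip{u^*}{x_i}\ge M+h$ on $S$ and $\ip{u^*}{x_j}\le-h$ on $I_{-a}$. The unit direction of each move therefore has inner product at least $h$ with $u^*-v$. So the move decreases $\|v-u^*\|^2$ by at least
\[
2\alpha h-\alpha^2\ge\alpha h\ge h^2\phi(M).
\]
The round thus stops after at most $(K+M+h)^2H^2/(h^2\phi(M))$ draws.

When it stops, the pre-activations are at least $M$ on $S$ and negative on $I_{-a}$. Let $S'\supseteq S$ be the set of all examples on which $v$ now fires. For small $\epsilon>0$, the vector $v+\epsilon\sum_kx_k$ has positive pre-activations on $S'$ and negative ones on $I_{-a}$. So $S'$ is separable. If $S'=S$, we are done with this neuron. Otherwise we run another round with $S'$. There are at most $n+1$ rounds for each neuron.
\end{proof}

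\begin{proof}[Proof of Lemma~\ref{lem:track}]
A neuron with $S_r=\emptyset$ is dead, and the claims are trivial for it. We prove (a) and (b) for all other neurons together, by induction on $t$. They hold at $t_0$. Let $t_0<t\le\tau$, and assume that they hold at all times in $[t_0,t)$. Fix a neuron and drop the index $r$. Below we take $t_0$ large enough several times; the constants $C$ do not depend on $t_0$, on $t$, or on the initial state.

\emph{Step 1: pushes are small.} Consider a push at a time $s<t$. Since $s<\tau$, its example $i$ lies in $S$. By (b), each neuron of the opposite sign contributes at least $-1$ to $z_s$. Hence $z_s\ge\ip{v_s}{x_i}-m$. By (a), the length of the push satisfies
\begin{equation}\label{eq:push}
\alpha_s\le he^{m}e^{-\ip{v_s}{x_i}}\le he^ms^{-1/2}.
\end{equation}
Only pushes raise pre-activations. Therefore, for every example $l$,
\begin{equation}\label{eq:rise}
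\ip{v_{s'}-v_s}{x_l}\le(s')^{-1/3}\qquad\text{whenever } t_0\le s\le s'\le t\ \text{ and }\ s'-s\le2\lceil\ln^2s'\rceil .
\end{equation}

\emph{Step 2: proof of (b).} Let $j\in I_{-a}$. Immediately after a solo draw of $j$ for this neuron at a time $s<t$, the pre-activation on $j$ is negative. Either it was negative already, or it was at most $s^{-1/3}<h/2$ and a kick lowered it by at least $h/2$. It is also negative at time $t_0$. By fairness, it is thus negative at some time in $[t_0,t]$ that is within $2\lceil\ln^2t\rceil$ steps of $t$. Now \eqref{eq:rise} gives (b) at time $t$.

\emph{Step 3: a moving target.} Define
\begin{gather*}
F_s=\{u:\ \ip{u}{x_i}\ge\ln s\text{ on }S,\ \ \ip{u}{x_j}\le-h\text{ on }I_{-a}\},\\
D_s=\operatorname{dist}(v_s,F_s),\qquad e_s=\max_{i\in S}\big(\ln s-\ip{v_s}{x_i}\big).
\end{gather*}
The inputs have unit norm, and $v_s+\max\{e_s,1+h\}\,\bar u\in F_s$ by (b). So for $t_0\le s\le t$,
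\begin{equation}\label{eq:compare}
e_s\le D_s\le H\max\{e_s,1+h\}.
\end{equation}
In particular, $D_s\le H\ln s$ for $s<t$, by (a).

If step $s<t$ is a push by example $i$, put $\xi_s=\ip{v_s}{x_i}-\ln s$ and $G_s=\alpha_s(2\xi_s+h)$. Otherwise put $G_s=0$. By \eqref{eq:push}, a push has $\alpha_s\le he^me^{-\xi_s}/s$. Since $(2\xi+h)e^{-\xi}$ is bounded above,
\begin{equation}\label{eq:G}
G_s\le C/s .
\end{equation}
Let $u$ be the point of $F_s$ nearest to $v_s$. A push changes the squared distance to $u$ by $2\alpha_s\ip{v_s-u}{x_i}+\alpha_s^2\le G_s$. A kick of length $\beta\le h$ by example $j$ requires $\ip{v_s}{x_j}\ge0$. It changes the squared distance by
\[
-2\beta\ip{v_s-u}{x_j}+\beta^2\le-2\beta h+\beta^2\le0.
\]
Moreover, $u+\bar u/s\in F_{s+1}$, so $D_{s+1}\le\|v_{s+1}-u\|+H/s$. Squaring, and using $\|v_{s+1}-u\|\le H\ln s+h$ in the cross term, we obtain
\begin{equation}\label{eq:onestep}
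D_{s+1}^2\le D_s^2+G_s+\frac{C\ln s}{s}\qquad(t_0\le s<t).
\end{equation}
By \eqref{eq:G} and \eqref{eq:onestep}, any set of steps before time $t$ in the block $[t_k,t_{k+1})$ increases $D^2$ by at most $C\ln^3t_k/t_k\le1$ in total.

\emph{Step 4: proof of (a).} We claim that $D_{t_k}^2\le(4H\ln\ln t_k)^2+1$ whenever $t_k\le t$. For $k=0$ this follows from \eqref{eq:compare}, since $e_{t_0}\le0$. Suppose that it holds for $k$, and let $t_{k+1}\le t$.

If $e_{t_k}\le4\ln\ln t_k$, then $D_{t_k}\le4H\ln\ln t_k$ by \eqref{eq:compare}. The block adds at most $1$ to $D^2$, which gives the claim for $k+1$.

Otherwise, let $i$ attain $e_{t_k}$. Let $s$ be a time in the block with a solo draw of $i$ for this neuron. The neuron fires on $i$ by (a), so step $s$ is a push. By \eqref{eq:rise}, $\xi_s\le1-4\ln\ln t_k$, and so $2\xi_s+h\le-1$. Also $s\le2t_k$, so
\[
\alpha_s=h\phi(\ip{v_s}{x_i})\ge\frac{he^{-\xi_s}}{2s}\ge\frac{h\ln^4t_k}{4e\,t_k}.
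\]
Thus $G_s\le-h\ln^4t_k/(4e\,t_k)$. This outweighs all other terms of \eqref{eq:onestep} in the block, whose sum is at most $C\ln^3t_k/t_k$. Hence $D_{t_{k+1}}\le D_{t_k}$, and the claim holds for $k+1$.

Adding the last incomplete block gives $D_t^2\le(4H\ln\ln t)^2+2$. So $e_t\le D_t\le5H\ln\ln t$. This is (a) at time $t$, and the induction is complete.

\emph{Step 5: proof of (c).} From now on let $u=u(a,S)$ and $\rho_s=v_s-u\ln s$. By the KKT conditions for \eqref{eq:svm},
\[
u=\sum_{i\in S}\lambda_ix_i-\sum_{j\in I_{-a}}\mu_jx_j,\qquad\lambda_i,\mu_j\ge0,
\]
where $\ip{u}{x_i}=1$ if $\lambda_i>0$, and $\ip{u}{x_j}=0$ if $\mu_j>0$. By (a) and (b), for $t_0\le s\le t$,
\begin{equation}\label{eq:kkt}
\ip{\rho_s}{u}=\sum_i\lambda_i\big(\ip{v_s}{x_i}-\ln s\big)-\sum_j\mu_j\ip{v_s}{x_j}\ge-C\ln\ln s .
\end{equation}
Let $\beta_s$ be the length of the kick at step $s$, or zero if there is none. For a push we have $\ip{\rho_s}{x_i}\le\xi_s$, and for a kick we have $\ip{\rho_s}{x_j}\ge0$. In all cases,
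\[
\|v_{s+1}-u\ln s\|^2\le\|\rho_s\|^2+G_s+h\beta_s .
\]
The left side equals $\|\rho_{s+1}+u\ln(1+1/s)\|^2$, which is at least $\|\rho_{s+1}\|^2+2\ln(1+1/s)\ip{\rho_{s+1}}{u}$. Summing over $s$ and using \eqref{eq:G} and \eqref{eq:kkt},
\[
\|\rho_t\|^2\le\|\rho_{t_0}\|^2+C\ln t\,\ln\ln t+h\sum_{s=t_0}^{t-1}\beta_s .
\]
Finally, every push or kick before time $\tau$ raises $\ip{v}{\bar u}$ by at least its length. Hence
\[
\sum_{s=t_0}^{t-1}\beta_s\le\ip{v_t-v_{t_0}}{\bar u}\le H\big(\|\rho_t\|+\|\rho_{t_0}\|+\|u\|\ln t\big).
\]
Solving the resulting quadratic inequality for $\|\rho_t\|$ gives (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:capture}]
Consider a nonempty separable $S\subseteq I_a$ and an $i\in I_a\setminus S$ such that $S\cup\{i\}$ is not separable. By Theorem~\ref{thm:gordan}, a nontrivial nonnegative combination of the vectors $x_l$, $l\in S\cup\{i\}$, and $-x_j$, $j\in I_{-a}$, vanishes. The coefficient of $x_i$ is positive, since $S$ is separable. So
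\begin{equation}\label{eq:dependence}
x_i+\sum_{l\in S}\lambda_lx_l=\sum_{j\in I_{-a}}\mu_jx_j,\qquad\lambda_l,\mu_j\ge0 .
\end{equation}
We may assume that $\sum_l\lambda_l>0$. Indeed, if all $\lambda_l$ vanish, then $x_i$ lies in the cone of the opposite class. By Assumption~\ref{ass:data}B it lies in the interior, so $x_i+\epsilon x_l$ is in that cone for any $l\in S$ and small $\epsilon>0$.

Fix one such identity for each of the finitely many pairs $(S,i)$, and let $M_0$ exceed all the ratios $\sum_j\mu_j/\sum_l\lambda_l$. Taking the inner product of \eqref{eq:dependence} with a vector as in the lemma would give $M_0\sum_l\lambda_l\le\sum_j\mu_j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $E$ be the event that claims 1--3 hold for some stable sets. It is unaffected by discarding finitely many iterates or by shifting the time index. Let $P(V)$ be its probability for the chain started at $V$.

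Fix $t_0$ so large that \eqref{eq:fair} and Lemma~\ref{lem:track} hold and $\frac12\ln t_0\ge\max\{M_0,h\}$. Put $M=\ln t_0$ and $N=N(1,M)$. Let $\delta_k$ be the infimum of $P$ over the $M$-settled states with $\sum_r|S_r|\ge k$, and let $\delta_k=1$ if there are none. In particular, $\delta_{mn+1}=1$. We show that
\begin{equation}\label{eq:delta}
\delta_k\ge\tfrac14\,\omega^N\delta_{k+1}.
\end{equation}

Start at time $t_0$ from an $M$-settled state $V$ with $\sum_r|S_r|\ge k$. Let $A$ be the event that $\tau<\infty$ and that (a) and (b) of Lemma~\ref{lem:track} hold at time $\tau$. This event is determined at the stopping time $\tau$.

Suppose that the draws are fair. If $\tau<\infty$, then $A$ occurs. If $\tau=\infty$, then Lemma~\ref{lem:track} gives claims 1--3. In that case each $S_r$ is stable, because the pre-activations on $I_{a_r}\setminus S_r$ stay negative while $v_{r,t}/\ln t\to u(a_r,S_r)$. So $E$ occurs. By \eqref{eq:fair},
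\[
P(V)+\prob(A)\ge\tfrac12 .
\]

On $A$, some neuron $r$ fires at time $\tau$ on an example $i\in I_{a_r}\setminus S_r$. This neuron was not dead, so $S_r\ne\emptyset$. By (a), (b) and Lemma~\ref{lem:capture}, the set $S_r\cup\{i\}$ is separable. Also $\nu(V_\tau)\le1$, and every neuron still fires on its own set. By Lemma~\ref{lem:steer}, at most $N$ solo draws lead from $V_\tau$ to an $M$-settled state with $\sum_r|S'_r|\ge k+1$. Hence $P(V_\tau)\ge\omega^N\delta_{k+1}$ on $A$. The strong Markov property gives
\[
P(V)\ge\prob(A)\,\omega^N\delta_{k+1}.
\]
At least one of $P(V)$ and $\prob(A)$ is at least $1/4$, and \eqref{eq:delta} follows. Therefore $\delta_0>0$.

Now apply Lemma~\ref{lem:steer} with empty sets. It shows that $P(V)\ge\omega^{N(K,M)}\delta_0$ whenever $\nu(V)\le K$. By Lemma~\ref{lem:recur}, almost surely there is an integer $K$ with $\nu(V_t)\le K$ infinitely often. Thus $\limsup_tP(V_t)>0$ almost surely. By the Markov property and Theorem~\ref{thm:levy},
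\[
P(V_t)=\prob(E\mid V_1,\dots,V_t)\to\bI\{E\}\quad\text{almost surely}.
\]
Hence $E$ has probability one.

For the converse, fix strictly stable sets $S_r$, with SVMs $u_r$ and separating vectors $\bar u_r$. Choose $\epsilon>0$ such that $\ip{u_r}{x_i}\le-\epsilon$ whenever $S_r\ne\emptyset$ and $i\in I_{a_r}\setminus S_r$. For any $t_0$, the Gaussian initialization satisfies, with positive probability,
\[
\|v_r-u_r\ln t_0-\bar u_r\|\le\tfrac12\qquad\text{for all } r .
\]
For large $t_0$, such a state is $(\ln t_0)$-settled with sets $S_r$. Label the initial time $t_0$, and suppose that the draws are fair. By Lemma~\ref{lem:track}(c), for $S_r\neq\emptyset$, $i\in I_{a_r}\setminus S_r$ and $t_0\le t\le\tau$,
\[
\ip{v_{r,t}}{x_i}\le-\epsilon\ln t+C\big(H+1+\sqrt{\ln t\,\ln\ln t}\,\big).
\]
This is negative for all $t\ge t_0$ if $t_0$ is large. The neurons with $S_r=\emptyset$ are dead. So $\tau=\infty$, and claims 1--3 hold with the prescribed sets. By \eqref{eq:fair}, this happens with positive probability.
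\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
Fix an example $i$ and a mask $B$; there are finitely many such pairs. By claim 3 of Theorem~\ref{thm:main}, the neurons of sign $-y_i$ contribute a nonpositive amount of size $O(t^{-1/3})$ to $y_ig(W_t;x_i,B)$. If some kept neuron has $i\in S_r$, its contribution tends to infinity by claim 1, so the example is eventually classified correctly. Otherwise, by claim 2, the kept neurons of sign $y_i$ eventually contribute zero. The margin is then nonpositive and tends to zero.

Scaling the weights by $q$ does not change the error, which gives the formula for $\cR(qW_t)$. For the last statement, keep one neuron for each example in $\bigcup_rS_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forget}]
The six bounded maps $\chi_i(z)=x_i\,\bI\{\ip{z}{x_i}\ge0\}$ jump across six different lines, so they are linearly independent in Gaussian $L^2$. Their Gram matrix is thus invertible, and some linear combination $\psi$ of them satisfies $\E\ip{\psi(z)}{\chi_i(z)}=y_i$ for all $i$. Dividing $\psi$ by $\sup_z\|\psi(z)\|$ verifies the margin assumption.

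Any two inputs are within $75^\circ$ of each other, and no two are parallel, so Assumption~\ref{ass:data} holds. For $i<j<k$, the input $x_j$ is a positive combination of $x_i$ and $x_k$. The reflection $i\mapsto7-i$ exchanges the classes, so it suffices to describe the neurons of sign $+1$.

\emph{The case $c=\infty$.} The inputs $x_3$ and $x_5$ lie in the cone of $x_2,x_4,x_6$. So the only nonempty subset of $I_{+1}$ that can be separable is $\{1\}$. Its SVM is positive on $x_1$ and nonpositive on $x_2$. It is therefore negative on $x_k$ for every $k\ge3$. Theorem~\ref{thm:main} and Corollary~\ref{cor:sub} now give the claim.

\emph{The case $c<\infty$.} After the first iteration, $\|v_r\|\le\kappa:=c/\sqrt m$ for all $r$. The projection multiplies a row by a number in $(0,1]$, so it preserves the signs of the pre-activations. We use two operations on a neuron $v$, each made of solo draws.

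To \emph{turn $v$ toward} an input $x_i$ of its class on which it fires, draw $i$ repeatedly. Write $v=sx_i+v^\perp$, with $s\ge0$ and $v^\perp\perp x_i$. Each push adds at least $h\phi(\kappa)$ to $s$ and leaves $v^\perp$ unchanged. So if $v^\perp\neq0$, it raises $s/\|v^\perp\|$ by at least $h\phi(\kappa)/\kappa$, and the projection preserves this ratio. After $\lceil4\kappa/(h\phi(\kappa))\rceil$ draws, the angle between $v$ and $x_i$ is at most $\arctan\frac14<15^\circ$. The same is clearly true if $v^\perp=0$.

To \emph{silence $v$ on} an input $x_j$ of the other class, draw $j$ until $\ip{v}{x_j}<0$. This takes at most $2\kappa/h+1$ draws, and negative pre-activations stay negative.

If $v$ fires on no positive example, silencing it on $x_2,x_4,x_6$ kills it. Otherwise, turn it toward a positive example on which it fires. It then fires on all six inputs, so we can turn it toward $x_3$. Its direction now lies strictly between $x_2$ and $x_4$. Let $e$ be the unit vector orthogonal to $x_2$ with $\ip{e}{x_3}>0$. Then
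\[
\ip{v}{e}>0\qquad\text{and}\qquad x_1=\cos(\pi/12)\,x_2-\sin(\pi/12)\,e .
\]
Silencing $v$ on $x_2$ preserves the sign of $\ip{v}{e}$, so it also makes $\ip{v}{x_1}$ negative. Next silence $v$ on $x_4$ and $x_6$. The pre-activations on $x_3$ and $x_5$ are then negative too, and the neuron is dead.

Each neuron can thus be killed in at most
\[
N=2\Big\lceil\frac{4\kappa}{h\phi(\kappa)}\Big\rceil+3\Big\lfloor\frac{2\kappa}{h}+1\Big\rfloor
\]
solo draws, which leave the other neurons unchanged. So from any state after the first iteration, all neurons are dead within $mN$ further steps with probability at least $\omega^{mN}$. The expected number of iterations until this happens is at most $1+mN\omega^{-mN}$, which is finite. If $\eta\le1\le c\le\sqrt m$, then $\kappa\le1$ and $\kappa/h=c\sqrt m/\eta\ge1$, so $N\le41c\sqrt m/\eta$. Finally, $\ln(1/\omega)$ is at most $m$ times a constant that depends only on $q$ and $\min_ip_i$. The stated bound follows.
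\end{proof}

\end{document}
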